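# Classification of Continuum Limits of Semi-Supervised Learning on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuum limits of hypergraph regularizers have been computed one model at a time. We classify them. Fix an exponent $p\ge1$ and a family of hyperedge seminorms, and allow arbitrary local hyperedges and weights on a random point cloud in dimension $d\ge 2$. We prove that a regularizer is a $\Gamma$-limit of such energies if and only if it obeys every contraction inequality obeyed by the family. Two consequences follow. First, well-posedness is governed by a dichotomy. Submodular hyperedges, whatever their sizes and weights, never give higher-order Sobolev regularization, and they admit a well-posed limit exactly when $p>d$. Edges and a three-point second difference give Sobolev seminorms of every integer order. Every finite family behaves in one of these two ways. Second, we identify the density-weighted first-order limits. For $p=1$, graphs produce all of them. For $p>1$, graphs produce exactly those whose norm comes from a subspace of a quotient of $\mathrm L^p$, and every polyhedral norm requires hyperedges with at least $d+1$ vertices. This bound is sharp.

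## 1. Introduction

This paper determines which continuum regularizers can arise from variational learning on hypergraphs. One observes $n$ samples from a density on $\Omega\subset\mathbb R^d$, a few of them labeled, and joins nearby samples by hyperedges. The missing labels are found by minimizing, subject to the known ones, an energy
$$
\mathcal E_n(v)=\sum_e w_e\,f_e(v|_e)^p. \tag{1.1}
$$
Here $w_e\ge0$ is a weight and the seminorm $f_e$ measures the variation of $v$ on $e$.

The basic question is what hyperedges add to edges. Weihs, Bertozzi and Thorpe [26] approach it through the large-data limit. They show that pairwise-aggregated energies on random geometric hypergraphs converge to a weighted $p$-Dirichlet integral. Shi and Burger [23] find the same type of limit for the range penalty. Graphs also produce these limits, and they retain finitely many labels only if $p>d$. To obtain something different, [26] introduces higher-order hypergraph learning (HOHL), and it sorts the known methods by the Sobolev space of their limit.

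Each such result concerns one choice of hyperedges and weights. It leaves open whether a better choice would give a new limit, and it cannot show that a limit is out of reach for graphs.

Our first contribution treats all choices at once. Given the admissible penalties $f_e$, Theorem 3.4 characterizes the set of all limits of (1.1). It also shows that every well-posed member of this set is the limit of a consistent semi-supervised method.

Our second contribution decides when a well-posed limit exists (Theorems 3.7 and 3.8). No submodular penalties, hyperedge sizes or label-independent weights remove the restriction $p>d$. For a finite family of penalties, the restriction disappears exactly when the null space of some penalty is not closed under squaring. Three vertices per hyperedge then suffice, even for the limit of HOHL.

Our third contribution compares graphs with hypergraphs among the limits $\int F(\nabla u)^p a(x)\,\mathrm dx$ (Theorems 3.9 and 3.10). We give a formula for the attainable norms $F$, and sharp lower bounds on the hyperedge size. Table 1 summarizes the resulting taxonomy.

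| Penalties | Attainable norms $F$ | Higher-order limits | A well-posed limit exists |
|---|---|---|---|
| Edges | subspaces of quotients of $\mathrm L^p$ (all if $p=1$, Euclidean if $p=2$) | none | iff $p>d$ |
| Submodular, size $\le d$ | no polyhedral norm if $p>1$ | none | iff $p>d$ |
| Submodular, any size | all | none | iff $p>d$ |
| Edges and second differences | as for edges | every $\mathrm W^{k,p}$ | always |

*Table 1. Continuum limits over all choices of hyperedges and weights.*

Section 2 discusses earlier work and recalls the tools we need. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Background

### 2.1. Related works

**Continuum limits in learning.** The variational framework is due to García Trillos and Slepčev [13]. Degeneracy of Laplacian and $p$-Laplacian learning with few labels was identified in [11, 20], and the well- and ill-posed regimes for kernel weights were established in [24]. Remedies include weights that depend on the labeled points [7] and powers of the Laplacian [28]. Hypergraph limits are derived in [22, 23, 26, 27]. Theorem 3.8 extends the spike argument of [11, 20] to all submodular hypergraphs.

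**Hypergraphs versus graphs.** The classical linear hypergraph Laplacians reduce to graph Laplacians [1]. This motivated the range penalty [14] and general submodular penalties [18]. Reductions of a fixed hypergraph cut function to a graph with auxiliary vertices are studied in [25, 29]. A continuum limit allows more freedom than such a reduction, since it permits approximation and homogenization.

**Closure theorems.** Camar-Eddine and Seppecher showed that three-dimensional diffusion functionals generate the Dirichlet forms vanishing on constants [8], and that linear elasticity generates all objective lower semicontinuous nonnegative quadratic forms [9]. These are the closest precedents. Our results for quadratic forms are discrete counterparts of them, and the highly conducting connections of Section 4.3 follow their idea. Outside the quadratic case, limits of pairwise energies need not be pairwise [5], so a different description is required. Attainable surface energies of lattice systems, which correspond to $p=1$, are studied in [4, 6].

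**Contraction inequalities.** For edges, the condition in Theorem 3.4 is the equal-exponent case of the generalized $p$-contraction property of Kajino and Shimizu [16]. Our theorem shows that it characterizes limits of graph energies. The duality between expressibility and preserved inequalities comes from valued constraint satisfaction on finite domains [10], and Proposition 4.2 adapts that separation argument. The equivalence of (b) and (c) in Theorem 3.9 is a form of the theorems of Kwapień [17] and Hernandez [15].

### 2.2. The $\mathrm{TL}^p$ space

Let $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. Under Assumptions S.1, M.1 and D.1 below, almost surely there are maps $T_n:\Omega\to\Omega_n$ with $(T_n)_\#\mu=\mu_n$ and
$$
\|T_n-\mathrm{Id}\|_{\mathrm L^\infty}=O(\ell_n),\qquad
\ell_n=\begin{cases}(\log n)^{3/4}n^{-1/2}&d=2,\\ (\log n/n)^{1/d}&d\ge3;\end{cases} \tag{2.1}
$$
see [12]. By [13, Proposition 3.12], $(\mu_n,v_n)\to(\mu,u)$ in $\mathrm{TL}^p$ if and only if $v_n\circ T_n\to u$ in $\mathrm L^p(\mu)$. We then write $v_n\to u$.

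### 2.3. $\Gamma$-convergence

We say that $\mathcal E_n$ $\Gamma$-converges to $\mathcal E:\mathrm L^p(\mu)\to[0,\infty]$ if the following hold:

1. $\liminf_n\mathcal E_n(v_n)\ge\mathcal E(u)$ whenever $v_n\to u$.
2. Every $u$ has a recovery sequence $v_n\to u$ with $\limsup_n\mathcal E_n(v_n)\le\mathcal E(u)$.

A $\Gamma$-limit is lower semicontinuous, and it suffices to find recovery sequences on a set that is dense in energy [3].

## 3. Main results

### 3.1. General notation and setting

Throughout, $d\ge2$, $1\le p<\infty$ and $\Omega_n=\{x_1,\dots,x_n\}$. The coordinate functions on $\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$. We write $\operatorname{osc}(z)=\max_iz_i-\min_iz_i$, and $\mathbf 1$ for the constant vector. Vectors are viewed as functions on their index set. A map $\Phi=(\Phi_a)_{a\le l}:\mathbb R^m\to\mathbb R^l$ acts pointwise on $m$ functions with a common domain.

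### 3.2. Hypergraph setting

**Definition 3.1.** A *penalty of size $r$* is a seminorm $f$ on $\mathbb R^r$ with $f(\mathbf 1)=0$. A *dictionary* $\mathcal D$ is a set of penalties containing the edge $|z_1-z_2|$. A *$\mathcal D$-energy* on $\Omega_n$ is a finite sum (1.1) in which $w_e\geq 0$, $f_e\in\mathcal D$, and each $e$ is a tuple of distinct samples of diameter at most $\varepsilon_n$.

The hyperedges and weights may depend on the sample in any way. A penalty is *submodular* if
$$
f(z)=\int_{\mathbb R}\omega(\{i:z_i>t\})\,\mathrm dt, \tag{3.1}
$$
where $\omega\ge0$ is a submodular set function with $\omega(\emptyset)=0$ and $\omega(S)=\omega(S^c)$. Such an $f$ is a seminorm [19]. For $2\le r\le\infty$ we consider three dictionaries $\mathcal M_r\subset\mathcal S_r\subset\mathcal A_r$ of penalties of size at most $r$:

- $\mathcal M_r$ consists of the range penalties $\operatorname{osc}$ of [14, 23].
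- $\mathcal S_r$ consists of all submodular penalties, as in [18].
- $\mathcal A_r$ consists of all penalties.

Graph $p$-Dirichlet energies, and hence pairwise-aggregated hypergraph energies, correspond to $\mathcal M_2$.

### 3.3. Variational problems

Let $\mathcal L_p(\mathcal D)$ be the set of $\Gamma$-limits of sequences of $\mathcal D$-energies. A *regularizer* is a convex, lower semicontinuous $\mathcal E:\mathrm L^p(\mu)\to[0,\infty]$ with $\mathcal E(0)=0$ and $\mathcal E(tu+c)=|t|^p\mathcal E(u)$ for all $t\ne0$ and $c\in\mathbb R$.

**Definition 3.2.** A map $\Phi:\mathbb R^m\to\mathbb R^l$ is a *$\mathcal D$-contraction* if
$$
\sum_{a=1}^lf(\Phi_a(z_1,\dots,z_m))^p\le\sum_{b=1}^mf(z_b)^p \tag{3.2}
$$
for every $f\in\mathcal D$ and all vectors $z_1,\dots,z_m$ in its domain. A functional $\mathcal E$ is *$\mathcal D$-contractive* if
$$
\sum_{a=1}^l\mathcal E(\Phi_a(u_1,\dots,u_m))\le\sum_{b=1}^m\mathcal E(u_b) \tag{3.3}
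$$
for every $\mathcal D$-contraction $\Phi$ and all $u_1,\dots,u_m$.

For graphs, the contractions are the $1$-Lipschitz maps $\ell_p^m\to\ell_p^l$. By rescaling the inputs, if (3.2) holds with positive coefficients on its right side, then (3.3) holds with the same coefficients. We use this without comment.

**Definition 3.3.** A regularizer is *well-posed* if the functions of finite energy form a dense subspace of $\mathrm C(\bar\Omega)$ and the set $\{\mathcal E\le1\}$ is equicontinuous.

For such a regularizer, any finite set of labels has a continuous interpolant of minimal energy. For example, $\int|\nabla u|^p$ is well-posed exactly when $p>d$.

### 3.4. Assumptions

- **S.1** $\Omega\subset\mathbb R^d$ is a bounded, connected, open Lipschitz set.
- **M.1** $\mu$ is a probability measure with a density $\rho$ that is continuous and positive on $\bar\Omega$.
- **D.1** The $x_i$ are independent samples from $\mu$.
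- **L.1** $\varepsilon_n\to0$ and $\varepsilon_n/\ell_n\to\infty$.

These are in force throughout. All results hold on the event of probability one on which the samples are distinct and (2.1) holds.

### 3.5. Theorem statements

#### 3.5.1. Classification

**Theorem 3.4 (Classification of continuum limits).** Let $\mathcal D$ be any dictionary.

1. $\mathcal L_p(\mathcal D)$ is the set of $\mathcal D$-contractive regularizers.
2. If $\mathcal E\in\mathcal L_p(\mathcal D)$ is well-posed, it is the $\Gamma$-limit of $\mathcal D$-energies $\mathcal E_n$ with the following property. For every $N\ge1$ and all labels $y_1,\dots,y_N\in\mathbb R$, minimizers of $\mathcal E_n$ subject to $v(x_i)=y_i$, $i\le N$, are precompact in $\mathrm{TL}^p$. Each cluster point is continuous and minimizes $\mathcal E$ under the same constraints.

**Remark 3.5.** The necessity of (3.3) holds along any subsequence and needs no bound on the diameter of hyperedges. The converse is an existence statement. It uses weights of very different sizes and gives no rate of convergence.

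#### 3.5.2. Well-posedness

**Definition 3.6.** A dictionary is of *stencil type* if it contains a penalty $f$ with $f(z)=0$ and $f(z^2)\ne0$ for some $z$, the square being taken coordinatewise. It is of *cut type* if there is $C_0$ such that every $f\in\mathcal D$ satisfies $\tilde f\le f\le C_0\tilde f$ for some submodular penalty $\tilde f$.

Thus $\mathcal S_\infty$ is of cut type, while $\{|z_1-z_2|,\ |z_1-2z_2+z_3|\}$ is of stencil type.

**Theorem 3.7 (Dichotomy).** Every finite dictionary is of exactly one of the two types. For any dictionary, finite or not, the following hold.

1. (Stencil type) $\mathcal L_p(\mathcal D)$ contains $\sum_{\alpha\in I}\|\partial^\alpha u\|_{\mathrm L^p}^p$ for every finite set $I$ of nonzero multi-indices, with total variations if $p=1$. For $p=2$ it contains every regularizer that is a quadratic form. It has a well-posed member for every $p$ and $d$.
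2. (Cut type) If $\mathcal E\in\mathcal L_p(\mathcal D)$ satisfies $\|u\|_{\mathrm W^{s,p}}^p\le C(\mathcal E(u)+\|u\|_{\mathrm L^p}^p)$ for some $s>1$ and all $u$, then $\mathcal E$ is finite only on constants. Moreover, $\mathcal L_p(\mathcal D)$ has a well-posed member if and only if $p>d$.

Part 1 includes the continuum HOHL energy $\sum_k\lambda_k\langle u,\Delta_\rho^{p_k}u\rangle$ of [26], with arbitrary positive powers. The negative statement in part 2 has a discrete counterpart that does not assume that a limit exists.

**Theorem 3.8 (Collapse for all weights).** Let $p\le d$, let $\mathcal D$ be of cut type, and let $\mathcal E_n$ be any $\mathcal D$-energies. Given $\mathcal E_n$, place fixed labels $y_1,\dots,y_N$ on distinct vertices chosen uniformly at random, and let $v_n$ be a constrained minimizer. Put $\Sigma_n=\sum_{j\le d}\mathcal E_n(x^{(j)})$. Then, for every $\theta>0$,
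$$
\mathbb P\big(\mathcal E_n(v_n)>\theta\,\Sigma_n\big)\to0 .
$$
In particular, suppose that $\Sigma_n$ is bounded and that $\min_c\|v-c\|_{\mathrm L^p(\mu_n)}^p\le C\mathcal E_n(v)$ uniformly in $n$ and $v$. Then the distance from $v_n$ to the constants tends to zero in probability.

#### 3.5.3. Graphs versus hypergraphs

Let $F:\bar\Omega\times\mathbb R^d\to[0,\infty)$ be continuous and a norm in its second argument. Put
$$
\mathcal E_F(u)=\int_\Omega F(x,\nabla u)^p\,\mathrm dx
$$
on $\mathrm W^{1,p}$, and $+\infty$ elsewhere. For $p=1$ we use the anisotropic total variation on $\mathrm{BV}$. In all cases $\mathcal E_F$ is a regularizer and $\mathrm C^\infty(\bar\Omega)$ is dense in energy. For $p=1$ this follows from Reshetnyak's theorems [2, Theorems 2.38 and 2.39].

Let $\mathcal N_p(\mathcal D)$ be the set of norms, in any finite dimension, that are pointwise limits of functions
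$$
\xi\mapsto\min_{\zeta}\Big(\sum_ef_e(A_e\xi+B_e\zeta)^p\Big)^{1/p}. \tag{3.4}
$$
Here the sum is finite, $f_e\in\mathcal D$, the $A_e$ and $B_e$ are matrices, and $\zeta$ ranges over a finite-dimensional space.

**Theorem 3.9 (First-order limits).** Consider the following statements.

- (a) $\mathcal E_F\in\mathcal L_p(\mathcal D)$.
- (b) $\sum_aF(x,\sum_bA_{ab}\xi_b)^p\le\sum_bF(x,\xi_b)^p$ for all $x$, all $\xi_b\in\mathbb R^d$ and all linear $\mathcal D$-contractions $A$.
- (c) $F(x,\cdot)\in\mathcal N_p(\mathcal D)$ for all $x$.

Then (b) and (c) are equivalent and imply (a). All three are equivalent if $F$ is the product of a function of $x$ and a fixed norm, or if $\mathcal D=\mathcal M_r$ with $2\le r\le\infty$.

For graphs, (3.4) reads $\min_\zeta\|A\xi+B\zeta\|_p$. The limits of these norms are the finite-dimensional subspaces of quotients of $\mathrm L^p$ spaces.

**Theorem 3.10 (The role of hyperedge size).** Let $F$ be a norm on $\mathbb R^d$, let $a\in\mathrm C(\bar\Omega)$ be positive, and let $\mathcal E(u)=\int F(\nabla u)^pa\,\mathrm dx$.

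1. $\mathcal E$ always belongs to $\mathcal L_p(\mathcal A_{d+1})$ and to $\mathcal L_p(\mathcal M_\infty)$. It is a limit of graph energies if $p=1$ or if $F$ is Euclidean. For $p=2$, it is such a limit only if $F$ is Euclidean.
2. If $p>1$ and the unit ball of $F$ is a polytope, then $\mathcal E\notin\mathcal L_p(\mathcal A_d)$.
3. Let $p>1$ and $F=\|\cdot\|_1$. Then $\mathcal E\in\mathcal L_p(\mathcal S_r)$ if and only if $r\ge d+1$, and $\mathcal E\in\mathcal L_p(\mathcal M_r)$ if and only if $r\ge2^d$.
4. Let $p=2$, $F=\|\cdot\|_1$ and $r<\infty$. If $\mathcal E'\in\mathcal L_2(\mathcal A_r)$ and $\mathcal E\le\mathcal E'\le\Lambda\mathcal E$, then $\Lambda\ge d/(r-1)$. The value $\Lambda=\lceil d/(r-1)\rceil$ is achieved in $\mathcal L_2(\mathcal S_r)$.
5. If $p>1$, then $\mathcal L_p(\mathcal M_{r+1})\not\subset\mathcal L_p(\mathcal A_r)$ for every finite $r\ge2$, whatever the dimension $d$.

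The separation in parts 2–4 already occurs for a standard construction. For Euclidean balls the next statement is due to Shi and Burger [23].

**Proposition 3.11 (Neighborhood hypergraphs).** Let $p>1$, let $K\subset\mathbb R^d$ be an origin-symmetric convex body of diameter at most $1$, and let $e_i=\Omega_n\cap(x_i+\varepsilon_nK)$. Then $\frac1{n\varepsilon_n^p}\sum_i\operatorname{osc}(v|_{e_i})^p$ $\Gamma$-converges to $\int F(\nabla u)^p\rho\,\mathrm dx$, where $F(\xi)=2\max_{z\in K}z\cdot\xi$.

Cubic neighborhoods therefore give a multiple of $\int\|\nabla u\|_1^p\rho\,\mathrm dx$. No weighted graphs have this limit, and neither do any hypergraphs with at most $d$ vertices per hyperedge.

**Remark 3.12.** Graphs are undirected throughout, and penalties are even. This matters in Theorem 3.10. Heavily weighted one-sided edges $(z_1-z_2)_+$ and two auxiliary vertices approximate the range penalty, as in the directed reductions of [25].

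## 4. Proofs

### 4.1. Contractions

**Lemma 4.1.** Every $\mathcal D$-contraction is $1$-Lipschitz from $\ell_p^m$ to $\ell_p^l$ and is a uniform limit of smooth $\mathcal D$-contractions. Each Jacobian matrix of a smooth contraction is a linear contraction. Every member of $\mathcal L_p(\mathcal D)$ is a $\mathcal D$-contractive regularizer.

*Proof.* The Lipschitz bound is (3.2) for the edge. Since penalties ignore constants, translates of a contraction are contractions. By Jensen's inequality, so are its mollifications. The maps $t^{-1}(\Phi(y+t\,\cdot)-\Phi(y))$ are contractions, and letting $t\to0$ gives the claim on Jacobians.

Let $\mathcal E_n$ $\Gamma$-converge to $\mathcal E$. Summing (3.2) over hyperedges shows that $\mathcal E_n$ satisfies (3.3). Let $v_n=(v_{n,b})_b$ consist of recovery sequences for $u=(u_b)_b$. Since $\Phi$ is Lipschitz, $\Phi_a(v_n)\to\Phi_a(u)$. Hence
$$
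\sum_a\mathcal E(\Phi_a(u))\le\liminf_n\sum_a\mathcal E_n(\Phi_a(v_n))\le\limsup_n\sum_b\mathcal E_n(v_{n,b})\le\sum_b\mathcal E(u_b).
$$
Convexity, homogeneity and invariance under constants pass to the limit in the same way. ∎

### 4.2. Finite networks

A *network* is a finite set $Z$ with an energy $W(g)=\sum_ew_ef_e(g|_e)^p$ on $\mathbb R^Z$, where $w_e\ge 0$ and $f_e\in\mathcal D$. Here a tuple $e$ may repeat vertices. The network is *complete* if every pair of distinct vertices carries an edge of positive weight. Its *response* on $V\subset Z$ is
$$
R(v)=\min\{W(g):g|_V=v\}.
$$

**Proposition 4.2.** Let $V$ be finite. Let $E:\mathbb R^V\to[0,\infty)$ be convex and $\mathcal D$-contractive, with $E(tv+c\mathbf 1)=|t|^pE(v)$. For every $\delta>0$ there is a complete network whose response satisfies
$$
E(v)\le R(v)\le E(v)+\delta\|v\|_\infty^p .
$$

*Proof.* We first approximate $E$ at finitely many vectors $v_1,\dots,v_m$, where $v_1$ is injective. Identify $i\in V$ with the point $(v_1(i),\dots,v_m(i))\in\mathbb R^m$. Then $v_a$ is the restriction to $V$ of the coordinate function $\pi_a$. The network will have its vertices in $\mathbb R^m$.

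*Step 1: compactness.* Choose subgradients $\sigma_a\in\partial E(v_a)$. Invariance and homogeneity give $\sigma_a(\mathbf 1)=0$ and $\sigma_a(v_a)=pE(v_a)$. Let $\Phi:\mathbb R^m\to\mathbb R^m$ be any map, and let $e$ be a tuple of points of $\mathbb R^m$ together with a penalty $f_e\in\mathcal D$. Put
$$
L(\Phi)=\sum_a\sigma_a(\Phi_a|_V-v_a),\qquad
G_e(\Phi)=\sum_a\big[f_e(\Phi_a|_e)^p-f_e(\pi_a|_e)^p\big].
$$
If $G_e(\Phi)\le0$ for all $e$, then $\Phi$ is a contraction, and
$$
L(\Phi)\le\sum_a\big[E(\Phi_a|_V)-E(v_a)\big]\le0.
$$

Fix $\gamma\in(0,1)$. The set $\mathcal K$ of maps with $\|\Phi(y)\|_p\le\|y\|_p$ for all $y$ is compact in the product topology. Its closed subsets $\{L\ge\gamma\}$ and $\{G_e\le0\}$ have empty intersection. So there is a finite family $\mathcal F$ such that, on $\mathcal K$, the inequalities $G_e\le0$ for $e\in\mathcal F$ imply $L<\gamma$.

Let $Z$ consist of $0$, $V$ and the vertices used by $\mathcal F$. Add the edges $(0,y)$, $y\in Z$, to $\mathcal F$. Suppose that $\Phi:Z\to\mathbb R^m$ has $\Phi(0)=0$ and $G_e(\Phi)\le0$ for all $e\in\mathcal F$. Its extension by zero lies in $\mathcal K$, so $L(\Phi)<\gamma$.

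*Step 2: separation.* Consider
$$
\mathcal C=\big\{(s,t)\in\mathbb R\times\mathbb R^{\mathcal F}:\ s\le L(\Phi),\ t_e\ge G_e(\Phi)\text{ for some }\Phi:Z\to\mathbb R^m\text{ with }\Phi(0)=0\big\}.
$$
This set is convex. It is closed, because the added edges bound $\Phi$ in terms of $t$. It contains $(0,0)$, by taking the identity, and it does not contain $(\gamma,0)$.

Hence there are $\alpha$ and $(w_e)$ with $\alpha s-\sum_ew_et_e<\alpha\gamma$ on $\mathcal C$. Testing at $(0,0)$ gives $\alpha>0$, so we take $\alpha=1$. Letting $t_e\to\infty$ gives $w_e\ge0$. For the network with these weights,
$$
L(\Phi)\le\gamma+\sum_a\big[W(\Phi_a)-W(\pi_a)\big]\qquad\text{for all }\Phi:Z\to\mathbb R^m. \tag{4.1}
$$
The condition $\Phi(0)=0$ has been dropped because both sides ignore constants.

*Step 3: the response.* Fix $a$ and $t>0$. In (4.1), take $\Phi_b=\pi_b$ for $b\ne a$, and let $\Phi_a$ be $t$ times a minimizing extension of $v_a$. Since $W(\pi_a)\ge R(v_a)$,
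$$
(t-1)\,pE(v_a)\le\gamma+(t^p-1)R(v_a).
$$
The choices $t=1\pm\sqrt\gamma$ show that $R(v_a)\to E(v_a)$ as $\gamma\to0$. Adding edges of sufficiently small weight makes the network complete and changes the $m$ values $R(v_a)$ arbitrarily little.

*Step 4: uniformity.* Apply this to the initial segments of a dense sequence in $\mathbb R^V$. Finite convex functions that converge on a dense set converge locally uniformly [21, Theorem 10.8]. By homogeneity and invariance, for every $\gamma>0$ we obtain a complete network with $|R-E|\le\gamma\operatorname{osc}^p$. Now add an edge of weight $\gamma$ between every two points of $V$. This increases $R(v)$ by exactly $\gamma\sum_{i<j}|v(i)-v(j)|^p$, and the claim follows for small $\gamma$. ∎

### 4.3. Proof of Theorem 3.4

One inclusion is Lemma 4.1. For the other, let $\mathcal E$ be a $\mathcal D$-contractive regularizer.

*Step 1: reduction to networks.* Let $V_j$ be the partition of $\Omega$ into its nonempty intersections with the half-open cubes of a grid of mesh $h_j\to0$. We identify $\mathbb R^{V_j}$ with the step functions, and write $P_j$ for $\mu$-averaging over cells. Define
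$$
E_j(v)=\inf\Big\{\mathcal E(u)+\int|u-v|^p\,\mathrm d\nu_j:\ \mathcal E(u)<\infty\Big\},\qquad v\in\mathbb R^{V_j}. \tag{4.2}
$$
If $\mathcal E$ is well-posed, we choose points $c_Q\in Q$ and take $\nu_j=j\sum_{Q\in V_j}\delta_{c_Q}$. Otherwise we take $\nu_j=j\mu$. In that case we fix a dense sequence $(u^k,\mathcal E(u^k))$ in the graph of $\mathcal E$ over its domain, and choose $h_j$ so small that $j\|u^k-P_ju^k\|_{\mathrm L^p(\mu)}^p\le1/j$ for $k\le j$.

The function $E_j$ is finite, convex, homogeneous and invariant under constants. It is also contractive. Indeed, if $u_b$ are competitors for $v_b$, use $\Phi_a(u)$ as the competitor for $\Phi_a(v)$, and apply (3.3) and the Lipschitz bound on $\Phi$. Proposition 4.2 gives complete networks $(Z_j,W_j)$ with
$$
E_j(v)\le R_j(v)\le E_j(v)+j^{-1}\|v\|_{\mathrm L^p(\mu)}^p .
$$
These have two properties as $j\to\infty$.

(A) If $R_j(v_j)$ is bounded, there are $\tilde u_j$ with $\mathcal E(\tilde u_j)\le R_j(v_j)+1/j$ and $\tilde u_j-v_j\to0$ in $\mathrm L^p(\mu)$. To see this, take near-minimizers in (4.2). In the well-posed case $\max_Q|\tilde u_j(c_Q)-v_j(Q)|\to0$, so equicontinuity makes the convergence uniform.

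(B) If $\mathcal E(u)<\infty$, there are step functions $v_j\to u$ with $\limsup_j R_j(v_j)\le\mathcal E(u)$. In the well-posed case take $v_j(Q)=u(c_Q)$. Otherwise take $P_ju^k$ when $u=u^k$, and diagonalize.

*Step 2: placing a network in the point cloud.* Fix $j$, and let $r_j$ be the largest hyperedge size in $W_j$. Choose a maximal $\varepsilon_n/4$-separated subset of $\Omega$. The open balls of radius $\varepsilon_n/8$ around its points are disjoint. By (2.1) and the assumptions, each contains at least $m_n=cn\varepsilon_n^d$ samples for large $n$, and $m_n\to\infty$.

In each ball, *reserve* the $r_j|Z_j|$ samples of largest index, and give each color $z\in Z_j$ to $r_j$ of them. Color every other sample by the cell of $V_j\subset Z_j$ that contains it. This defines $\kappa:\Omega_n\to Z_j$. The reserved fraction of the sample is at most $r_j|Z_j|/m_n$.

For each color, the open balls of radius $\varepsilon_n/2$ around the samples of that color cover the connected set $\Omega$. Hence each color class is connected by steps of length less than $\varepsilon_n$.

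The energy $\mathcal E_n$ has two parts. First, join samples of equal color at distance at most $\varepsilon_n$ by edges of weight $n^{2p}$. Second, copy each hyperedge of $W_j$, with its weight and penalty, onto distinct reserved samples of the corresponding colors in one fixed ball. This is a $\mathcal D$-energy, and
$$
\mathcal E_n(g\circ\kappa)=W_j(g)\qquad\text{for all }g\in\mathbb R^{Z_j}. \tag{4.3}
$$

We claim that there is $n_j$ such that the following hold for $n\ge n_j$.

- (i) For all $g$, $\|g\circ\kappa\circ T_n-g|_{V_j}\|_{\mathrm L^p(\mu)}\le j^{-1}W_j(g)^{1/p}$.
- (ii) For each $v:\Omega_n\to\mathbb R$ there is $g$ with $\|v-g\circ\kappa\|_\infty\le j^{-1}\mathcal E_n(v)^{1/p}$ and $W_j(g)\le(1+1/j)\mathcal E_n(v)$.
- (iii) None of $x_1,\dots,x_j$ is reserved.

For (i), the two functions agree at $x$ unless $T_nx$ is reserved or lies in a different cell from $x$. The measure of this exceptional set tends to zero. On it, the difference is at most $\operatorname{osc}(g)$, and $\operatorname{osc}(g)\le C_jW_j(g)^{1/p}$ by completeness.

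For (ii), let $g(z)$ be the value of $v$ at one sample of color $z$. Following at most $n$ heavy edges gives $\|v-g\circ\kappa\|_\infty\le n^{-1}\mathcal E_n(v)^{1/p}$. The triangle inequality on the copied hyperedges then gives $W_j(g)^{1/p}\le(1+C_j/n)\mathcal E_n(v)^{1/p}$.

For (iii), reserved indices exceed $m_n-r_j|Z_j|$.

Take $n_j$ strictly increasing, and use the network $j=j(n)$ when $n_j\le n<n_{j+1}$.

*Step 3: $\Gamma$-convergence.* Suppose that $\mathcal E_n(v_n)$ is bounded along a subsequence. Along it, (ii), (i) and (A) give functions $\tilde u_n$ with
$$
\mathcal E(\tilde u_n)\le\mathcal E_n(v_n)+o(1),\qquad\|v_n\circ T_n-\tilde u_n\|_{\mathrm L^p(\mu)}\to0. \tag{4.4}
$$
Lower semicontinuity of $\mathcal E$ yields the liminf inequality. For a recovery sequence, take minimizing extensions $g_j$ of the functions in (B). Then $g_{j(n)}\circ\kappa$ has the required properties by (4.3) and (i). This proves part 1.

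*Step 4: labels.* Let $\mathcal E$ be well-posed. Its domain is a dense subspace of $\mathrm C(\bar\Omega)$, so it contains $\chi_1,\dots,\chi_N$ with $\chi_k(x_i)=\delta_{ik}$. Let $u$ be any function of finite energy satisfying the constraints, and let $c_{j,i}$ be the chosen point of the cell containing $x_i$.

The matrices $(\chi_k(c_{j,i}))_{i,k}$ tend to the identity. So for large $j$ there are $t_{j,k}\to0$ such that $u_j=u+\sum_kt_{j,k}\chi_k$ equals $y_i$ at $c_{j,i}$. Since $\mathcal E^{1/p}$ is a seminorm on the domain, $\mathcal E(u_j)\to\mathcal E(u)$. By (iii), the construction of Step 3 applied to $(u_j(c_Q))_Q$ satisfies the discrete constraints. Hence the constrained minimizers $v_n$ obey
$$
\limsup_n\mathcal E_n(v_n)\le\mathcal E(u). \tag{4.5}
$$

Take $\tilde u_n$ as in (4.4). By (ii), (iii) and the uniform convergence in (A), $\tilde u_n(x_i)\to y_i$. The $\tilde u_n$ are equicontinuous on the compact connected set $\bar\Omega$, so they are precompact in $\mathrm C(\bar\Omega)$. Each cluster point satisfies the constraints, and by (4.4) and (4.5) its energy is at most $\mathcal E(u)$. By (4.4), $v_n$ has the same cluster points in $\mathrm{TL}^p$. ∎

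### 4.4. Well-posedness

A submodular penalty satisfies
$$
f(v\wedge w)+f(v\vee w)\le f(v)+f(w),\qquad f(\phi(w))\le Lf(w), \tag{4.6}
$$
where $\phi$ is any function that is $L$-Lipschitz on $[\min w,\max w]$. The first inequality follows from (3.1). For the second, write $\phi(w)$ as a constant plus a combination of the indicators of the superlevel sets of $w$, and apply the triangle inequality.

The next lemma is an inequality of Loomis–Whitney type whose constant does not depend on the size of the hyperedge. For $k\in\mathbb Z$ let $\tau_k(t)=(1-|t-2k|)_+$. For $\mathbf k\in\mathbb Z^d$ let $b_{\mathbf k}(y)=\min_j\tau_{k_j}(y_j)$.

**Lemma 4.3.** For every submodular penalty $f$ and all vectors $z_1,\dots,z_d$,
$$
\sum_{\mathbf k\in\mathbb Z^d}f(b_{\mathbf k}(z_1,\dots,z_d))^d\le d!\,(3d\,\Sigma)^d,\qquad\Sigma=\sum_jf(z_j).
$$

*Proof.* For sets $S$ and $A$, submodularity and symmetry give
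$$
\omega(S\cap A)\le\omega(S)+\omega(A)-\omega(S\cup A),\qquad
\omega(S\setminus A)=\omega((S\cup A)\cap A^c)\le\omega(S\cup A)+\omega(A).
$$
Thus $\omega(S\cap A)+\omega(S\setminus A)\le\omega(S)+2\omega(A)$. Iterating, we get $\sum_k\omega(S\cap A_k)\le\omega(S)+2\sum_k\omega(A_k)$ for disjoint sets $A_k$.

Let $0\le v\le1$ and $0<t<1$, and apply this to $S=\{v>t\}$ and $A_k=\{\tau_k(w)>t\}$. For almost every $t$,
$$
\omega(A_k)\le\omega(\{w>2k-1+t\})+\omega(\{w>2k+1-t\}).
$$
Integrating in $t$ gives
$$
\sum_kf(v\wedge\tau_k(w))\le f(v)+2f(w). \tag{4.7}
$$

For $I\subset[d]=\{1,\dots,d\}$ put $G_I=f(\min_{j\in I}\tau_{k_j}(z_j))$, where the empty minimum is $\mathbf 1$. It depends only on $(k_j)_{j\in I}$. By (4.6), $G_I\le\Sigma$. By (4.7),
$$
\sum_{k_j}G_{I\cup\{j\}}\le3\Sigma\qquad\text{for }j\notin I. \tag{4.8}
$$

For $I\ne[d]$, (4.6) also gives $G_{[d]}\le\sum_{j\notin I}G_{I\cup\{j\}}$. Starting from $\emptyset$, we can therefore add indices one at a time so that each resulting set $I$ has $G_I\ge G_{[d]}/d$. Consequently
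$$
G_{[d]}^d\le d^d\sum_\pi\prod_{s=1}^dG_{\{\pi(1),\dots,\pi(s)\}},
$$
where $\pi$ runs over the permutations of $[d]$. For each $\pi$, sum over $k_{\pi(d)},\dots,k_{\pi(1)}$ in this order, using (4.8) each time. ∎

*Proof of Theorem 3.7.* A subspace of $\mathbb R^r$ that contains $\mathbf 1$ and is closed under squaring is a subalgebra. It therefore consists of the vectors that are constant on the blocks of a partition. If $\ker f$ has this form, then $f$ has the same kernel as the submodular penalty $\sum|z_i-z_j|$, summed over pairs in a common block. The two seminorms are then equivalent. So a finite dictionary that is not of stencil type is of cut type. By (4.6), the two types exclude each other.

*Stencil type.* Let $f(z)=0$ and $f(z^2)\ne0$. Choose a vector $\sigma\perp\ker f$ with $\sigma\cdot z^2\ne0$. Let $\Phi$ be a smooth contraction and let $y,\xi\in\mathbb R^m$. The vectors $y_b\mathbf 1+t\xi_bz$ lie in $\ker f$, so (3.2) gives
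$$
\sum_i\sigma_i\Phi_a(y+tz_i\xi)=0\qquad\text{for all }t.
$$
Differentiating twice at $t=0$ gives $\xi^\top\nabla^2\Phi_a(y)\xi=0$. By Lemma 4.1, every contraction is therefore affine, and its linear part $A$ satisfies $\|Ay\|_p\le\|y\|_p$.

Applying this inequality pointwise to $(\partial^\alpha u_b)_b$ proves (3.3) for the Sobolev energies. For $p=1$, apply it to densities with respect to a common dominating measure. For a quadratic form and $p=2$, let $G$ be the Gram matrix of the $u_b$. Then (3.3) reads $\operatorname{tr}(A^\top AG)\le\operatorname{tr}G$, which holds. Theorem 3.4 now gives the stated memberships. By Sobolev embedding, $I=\{1\le|\alpha|\le d+2\}$ gives a well-posed regularizer.

*Cut type: order.* Let $\mathcal E\in\mathcal L_p(\mathcal D)$ control the $\mathrm W^{s,p}$ norm with $s>1$, and let $\mathcal E(u)<\infty$. By (4.6) and (3.3), the functions $h\sin(u/h)$ and $h\cos(u/h)$ have bounded energy as $h\to0$. They are thus bounded in $\mathrm W^{s,p}$, and they tend to zero uniformly. By compact embedding, they tend to zero in $\mathrm W^{1,p}$. The squares of their gradients add up to $|\nabla u|^2$, so $u$ is constant.

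*Cut type: well-posedness.* If $p>d$, the energy $\sum_j\int|\partial_ju|^p$ is well-posed. It is a limit of graph energies by Theorem 3.9, whose proof below does not use the present theorem.

Let $p\le d$, and suppose that $\mathcal E\in\mathcal L_p(\mathcal D)$ is well-posed. Fix a closed ball $\bar B(x_0,2\varrho)\subset\Omega$. By density, there is $u=(u_1,\dots,u_d)$ with components of finite energy and $|u-\mathrm{Id}|\le\varrho$. For $|y-x_0|\le\varrho$, Brouwer's theorem applied to $x\mapsto x-u(x)+y$ shows that $y$ is a value of $u$. After translating and scaling $u$, we may assume that its range contains $[0,2]^d$.

Lemma 4.3, Hölder's inequality and the cut-type comparison give, for all $f\in\mathcal D$ and $M\in\mathbb N$,
$$
\sum_{\mathbf k\in\{1,\dots,M\}^d}f(b_{\mathbf k}(Mz_1,\dots,Mz_d))^p\le CM^{d-p}\sum_jf(Mz_j)^p=CM^d\sum_jf(z_j)^p,
$$
with $C$ independent of $f$ and $M$. By (3.3), the same inequality holds for $\mathcal E$. So for each $M$ there is $\mathbf k_M$ such that $v_M=b_{\mathbf k_M}(Mu)$ has energy at most $C\sum_j\mathcal E(u_j)$. Each $v_M$ has minimum $0$ and maximum $1$.

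By equicontinuity, along a subsequence $v_M$ converges uniformly to a continuous $v$, and $2\mathbf k_M/M\to c$. The limit has minimum $0$ and maximum $1$. However, it vanishes on $\{u\ne c\}$ and is constant on $\{u=c\}$. So it takes only two values, which contradicts the connectedness of $\bar\Omega$. ∎

*Proof of Theorem 3.8.* Constants below may depend on the labels, but not on $n$ or $\delta$. Fix $\delta\in(0,1)$. Since $p\le d$ and $d\ge2$, a smoothed logarithmic cutoff gives $\tau\in(0,\delta)$ and a smooth function $\phi$ with
$$
\phi=1\text{ on }(-\infty,\tau],\qquad\phi=0\text{ on }[\delta,\infty),\qquad\int_{\mathbb R^d}|\phi'(\|y\|_\infty)|^p\,\mathrm dy\le\delta .
$$
Put $\psi_c(x)=\phi(\|x-c\|_\infty)$ and $L_n(t)=\max_{|s-t|\le\varepsilon_n}|\phi'(s)|$.

Let $x_e$ be a vertex of the hyperedge $e$. Since $\|x-c\|_\infty=\max_j|x^{(j)}-c_j|$, (4.6) gives
$$
f_e(\psi_c|_e)\le C_0L_n(\|x_e-c\|_\infty)\sum_jf_e(x^{(j)}|_e).
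$$
Raise this to the power $p$, sum over $e$ with weights $w_e$, and integrate in $c$. For large $n$ we obtain $\int\mathcal E_n(\psi_c)\,\mathrm dc\le C\delta\Sigma_n$.

For the $i$th labeled vertex, choose $c_i$ uniformly in the cube of half-side $\tau$ around it. The law of $c_i$ has density $(2\tau)^{-d}\mu_n(c+[-\tau,\tau]^d)$. By (2.1), this is at most $2^d\max\rho$ for large $n$. Hence $v=\sum_iy_i\psi_{c_i}$ has expected energy at most $C\delta\Sigma_n$.

The function $v$ fits the labels whenever the labeled vertices are more than $2\delta$ apart in the maximum norm. For large $n$, this fails with probability at most $C\delta^d$. Markov's inequality gives
$$
\limsup_n\mathbb P(\mathcal E_n(v_n)>\theta\Sigma_n)\le C\delta/\theta+C\delta^d .
$$
Let $\delta\to0$. ∎

### 4.5. First-order limits

*Proof of Theorem 3.9.* *(c) implies (b).* It suffices to treat (3.4). If $\zeta_b$ is optimal for $\xi_b$, use $\sum_bA_{ab}\zeta_b$ as the competitor for $\sum_bA_{ab}\xi_b$, and apply (3.2) to each term.

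*(b) implies (a).* Let $\Phi$ be a smooth contraction and let $u_b\in\mathrm C^\infty(\bar\Omega)$. The chain rule and (b), applied to the Jacobian of $\Phi$ at $u(x)$, give (3.3). Lemma 4.1, density in energy and lower semicontinuity extend (3.3) to all $\Phi$ and $u_b$. Now apply Theorem 3.4.

*(b) implies (c).* Fix $x_0$ and put $F_0=F(x_0,\cdot)$. By the previous step, $\mathcal E_{F_0}$ is contractive. For $\lambda>0$ let
$$
\mathcal E^\lambda(v)=\inf_u\big\{\mathcal E_{F_0}(u)+\lambda\|u-v\|_{\mathrm L^p(\mu)}^p\big\}.
$$
This functional is continuous, and it increases to $\mathcal E_{F_0}$ as $\lambda\to\infty$. As with (4.2), its restriction to the step functions of a grid is a limit of responses $R$.

Let $P$ denote averaging on that grid, and put $u_\xi(x)=\xi\cdot x$. The map $\xi\mapsto R(Pu_\xi)^{1/p}$ has the form (3.4), where $\zeta$ collects the values at the auxiliary vertices. Pass to the limit in the networks, then in the mesh, and then in $\lambda$. Seminorms that converge pointwise converge locally uniformly, so these limits can be diagonalized. The result is $|\Omega|^{1/p}F_0$, which proves (c).

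*(a) implies (b) in the two stated cases.* If $F$ is a product, apply (3.3) to the functions $u_{\xi_b}$.

Now let $\mathcal D=\mathcal M_r$, and let $A$ be a linear contraction. Take any smooth compactly supported $\beta:\mathbb R^d\to[0,\frac12]$. Put $\alpha=(1-\beta^p)^{1/p}$ and $s_h(t)=\operatorname{dist}(t,2h\mathbb Z)$. Let $\Phi$ be the map on $\mathbb R^m\times\mathbb R^d$ whose components are
$$
\alpha(y)s_h(z_b),\quad b\le m,\qquad\text{and}\qquad\beta(y)s_h((Az)_a),\quad a\le l.
$$
On any tuple of points whose first $y$-component is $y^1$, and for any vector $w$,
$$
\operatorname{osc}(\beta(y)s_h(w))\le\beta(y^1)\operatorname{osc}(w)+Ch\sum_j\operatorname{osc}(y_j),
$$
and likewise for $\alpha$. Using (3.2) for $A$, the identity $\alpha^p+\beta^p=1$ and Minkowski's inequality, we find for $h\le1$ that
$$
\sum_k\operatorname{osc}(\Phi_k(z,y))^p\le(1+Ch)\sum_b\operatorname{osc}(z_b)^p+Ch\sum_j\operatorname{osc}(y_j)^p .
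$$

Apply the corresponding inequality for $\mathcal E_F$ to the inputs $u_{\xi_b}$ and $x^{(j)}$. Almost everywhere, $\nabla(\beta s_h(u_\xi))=\pm\beta\xi+O(h)$, and likewise for $\alpha$. Since $F$ is even, letting $h\to0$ gives
$$
\int_\Omega\beta^p\Big[\sum_aF\big(x,\textstyle\sum_bA_{ab}\xi_b\big)^p-\sum_bF(x,\xi_b)^p\Big]\mathrm dx\le0 .
$$
As $\beta$ is arbitrary and $F$ is continuous, (b) follows. ∎

*Proof of Proposition 3.11.* For $u\in\mathrm C^\infty(\bar\Omega)$, Taylor expansion gives $\operatorname{osc}(u|_{e_i})\le\varepsilon_nF(\nabla u(x_i))+C\varepsilon_n^2$. The restrictions of $u$ are therefore a recovery sequence, and density gives the limsup inequality.

Let $v_n\to u$ with bounded energies $\mathcal E_n(v_n)$, and put $\bar v_n=v_n\circ T_n$. Fix $\theta\in(0,1)$ and $z\in\mathrm C_c^\infty(\Omega;K)$. Define
$$
D_n(x)=\varepsilon_n^{-1}\big[\bar v_n(x+\theta\varepsilon_nz(x))-\bar v_n(x-\theta\varepsilon_nz(x))\big].
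$$
For large $n$, both points $T_n(x\pm\theta\varepsilon_nz(x))$ belong to the hyperedge centered at $T_nx$. Hence $\int|D_n|^p\,\mathrm d\mu\le\mathcal E_n(v_n)$.

For a test function $\varphi$, the changes of variables $x\mapsto x\pm\theta\varepsilon_nz(x)$ give
$$
\int D_n\varphi\,\mathrm dx\to-2\theta\int u\operatorname{div}(\varphi z)\,\mathrm dx .
$$
Thus $D_n\rightharpoonup2\theta z\cdot\nabla u$ in $\mathrm L^p$, and $\int|2\theta z\cdot\nabla u|^p\,\mathrm d\mu\le\liminf_n\mathcal E_n(v_n)$.

Fields $z$ that are constant on compact subsets show that $u\in\mathrm W^{1,p}_{\rm loc}$. Finally, let $z$ converge almost everywhere to a measurable maximizer of $z\cdot\nabla u$ over $K$, let $\theta\to1$, and apply Fatou's lemma. ∎

### 4.6. Hyperedge size

We show that for $p>1$ the face structure of a polyhedral limit must be carried by a single hyperedge. A topological argument then bounds the size of that hyperedge.

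Let $F$ be a norm on $\mathbb R^k$, $k\ge2$, whose unit ball is a polytope. Denote its vertices by $\xi_b$, indexed so that $\xi_{-b}=-\xi_b$. Denote its facet normals by $\eta_a$, normalized by $F(\xi)=\max_a\eta_a\cdot\xi$. Write $a\sim b$ if $\eta_a\cdot\xi_b=1$.

**Lemma 4.4.** Let $p>1$, $r<\infty$ and $F\in\mathcal N_p(\mathcal A_r)$. There are a normed space $X$ with $\dim X\le r-1$, unit vectors $z_b\in X$ and unit functionals $z_a^*\in X^*$ such that
$$
z_{-b}=-z_b,\qquad\langle z_a^*,z_b\rangle=1\quad\text{whenever }a\sim b. \tag{4.9}
$$
If $F\in\mathcal N_p(\mathcal M_r)$, one may take $X=(\mathbb R^s/\mathbb R\mathbf 1,\operatorname{osc})$ with $s\le r$. In all cases, $r\ge k+1$.

*Proof.* Let $q=p/(p-1)$ and $\theta>1$. Choose a norm of the form (3.4) between $\theta^{-1}F$ and $\theta F$. Let $X_e$ be the domain of $f_e$ modulo its kernel, so that $\dim X_e\le r-1$. In the $\ell_p$-sum of the $X_e$, the chosen norm is $\min_\zeta\|A\xi+B\zeta\|$.

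Choose $z_b=A\xi_b+B\zeta_b$ with $\|z_b\|\le\theta$ and $z_{-b}=-z_b$. The functional $A\xi+B\zeta\mapsto\eta_a\cdot\xi$ is well defined and has norm at most $\theta$. Extend it by the Hahn–Banach theorem to an element $z_a^*$ of the $\ell_q$-sum of the $X_e^*$. Then $\langle z_a^*,z_b\rangle=1$ for $a\sim b$.

For each component $e$, put
$$
S_e=\sum_{a\sim b}\Big(\frac{\|z_{b,e}\|^p}p+\frac{\|z^*_{a,e}\|^q}q\Big),\qquad
D_e=S_e-\sum_{a\sim b}\langle z_{a,e}^*,z_{b,e}\rangle .
$$
Young's inequality gives $D_e\ge0$. Moreover, $\sum_eS_e\ge1$, and $\sum_eD_e\to0$ as $\theta\to1$. So we can select a component with $S_e>0$ and $D_e/S_e\to0$. Multiply its vectors by $t$ and its functionals by $t^{p-1}$, with $t$ chosen so that $S_e=1$.

By John's theorem, the normed spaces of dimension at most $r-1$ form a compact family. Along a subsequence we obtain a space $X$, with vectors $z_b=-z_{-b}$ and functionals $z_a^*$, for which $S=1$ and $D=0$. For $\mathcal M_r$ there are only finitely many spaces $X_e$, and $X$ is one of them.

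The equality case of Young's inequality gives $\|z_b\|^p=\|z_a^*\|^q=\langle z_a^*,z_b\rangle$ for $a\sim b$. Since $k\ge2$, the vertex–facet incidence graph is connected. These numbers therefore have one common positive value, and rescaling gives (4.9).

On the unit sphere of $F$, define
$$
\vartheta_b(\xi)=\prod_{a\not\sim b}(1-\eta_a\cdot\xi)\ge0,\qquad\Psi(\xi)=\sum_b\vartheta_b(\xi)z_b .
$$
The map $\Psi$ is continuous. It is odd, because $\vartheta_{-b}(-\xi)=\vartheta_b(\xi)$.

Suppose that $\xi$ lies on the facet $a$. Then $\vartheta_b(\xi)=0$ unless $a\sim b$. Also, $\vartheta_b(\xi)>0$ if $\xi_b$ is a vertex of the smallest face containing $\xi$. Hence $\langle z_a^*,\Psi(\xi)\rangle=\sum_b\vartheta_b(\xi)>0$.

So $\Psi$ is an odd continuous map from a $(k-1)$-sphere into $X\setminus\{0\}$. The Borsuk–Ulam theorem gives $\dim X\ge k$. ∎

*Proof of Theorem 3.10.* By Theorem 3.9, $\mathcal E\in\mathcal L_p(\mathcal D)$ if and only if $F\in\mathcal N_p(\mathcal D)$.

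*Part 1.* The penalty $F(z_1-z_0,\dots,z_d-z_0)$ has size $d+1$ and represents $F$. Next, $2F(\xi)$ is the oscillation of $\eta\cdot\xi$ over the dual unit ball, and finite subsets of that ball give $F\in\mathcal N_p(\mathcal M_\infty)$.

For $p=1$, the columns of a linear contraction have $\ell_1$ norm at most one, so condition (b) of Theorem 3.9 follows from the triangle inequality. Euclidean norms lie in $\mathcal N_p(\mathcal M_2)$ for every $p$, by a linear change of variables and discretization of
$$
|\xi|^p=c\int_{\mathbb S^{d-1}}|\xi\cdot\eta|^p\,\mathrm d\eta .
$$
For $p=2$ and edges, the square of (3.4) is a quadratic form, and so is any limit of such squares.

*Part 2.* This is Lemma 4.4 with $k=d$.

*Part 3.* The star penalty $\sum_{i=1}^d|z_i-z_0|$ is submodular and represents $\|\cdot\|_1$. Together with part 2, this settles $\mathcal S_r$. The oscillation of $\xi\cdot y$ over $y\in\{0,1\}^d$ is $\|\xi\|_1$, so range penalties of size $2^d$ suffice.

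Conversely, suppose that $\|\cdot\|_1\in\mathcal N_p(\mathcal M_r)$. Let $z_1,\dots,z_d$ be the vectors that Lemma 4.4 attaches to the standard basis, with representatives in $[0,1]^s$. The facets are indexed by $\sigma\in\{\pm1\}^d$, and (4.9) gives $\operatorname{osc}(\sum_b\sigma_bz_b)\ge d$.

Hence there are indices $i,i'$ with $\sigma_b(z_b(i)-z_b(i'))=1$ for all $b$. This forces $z_b(i)=(1+\sigma_b)/2$ for all $b$. Different $\sigma$ require different $i$, so $r\ge s\ge2^d$.

*Part 4.* By John's theorem, each $f\in\mathcal A_r$ satisfies $f\le H\le\sqrt{r-1}\,f$ for a Hilbert seminorm $H$. Therefore
$$
2^{-d}\sum_{\sigma\in\{\pm1\}^d}f\Big(\sum_b\sigma_bz_b\Big)^2\le(r-1)\sum_{b=1}^df(z_b)^2 .
$$
By Theorem 3.4 the same inequality holds for $\mathcal E'$. Evaluating it on the coordinate functions gives $d^2\le(r-1)d\Lambda$.

For the upper bound, split the coordinates into $\Lambda=\lceil d/(r-1)\rceil$ blocks $J$ of size at most $r-1$. The integrand $\Lambda\sum_J\|\xi_J\|_1^2$ is represented by star penalties, and it lies between $\|\xi\|_1^2$ and $\Lambda\|\xi\|_1^2$.

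*Part 5.* Partition $\Omega$ into $r+1$ sets of positive measure. Let $\mathcal E'(u)=\operatorname{osc}(z)^p$ if $u$ is the step function with values $z$ on these sets, and let $\mathcal E'(u)=\infty$ otherwise. This is an $\mathcal M_{r+1}$-contractive regularizer, so it lies in $\mathcal L_p(\mathcal M_{r+1})$.

If it lay in $\mathcal L_p(\mathcal A_r)$, Proposition 4.2 would place the polyhedral norm $\xi\mapsto\operatorname{osc}(0,\xi)$ on $\mathbb R^r$ in $\mathcal N_p(\mathcal A_r)$. This contradicts Lemma 4.4. ∎

## 5. Conclusion

We have characterized the continuum limits of $p$-homogeneous hypergraph energies for every dictionary of seminorms, over all hyperedges and weights. The characterization separates two features of a model. For a finite dictionary, the null spaces of the penalties decide whether higher-order regularization is possible, and with it well-posed learning for $p\le d$. The normed spaces defined by the penalties decide which first-order norms occur.

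This explains the taxonomy of [26]. Isotropic first-order limits are always limits of graphs, and submodular hyperedges cannot leave first order. For $p>1$, however, hyperedges give anisotropic limits that no undirected graph reproduces.

Two questions remain open. The first is to describe the limits when $\mathcal E_n$ must stay within a prescribed factor of a standard graph energy. All our obstructions apply there, but the construction of Section 4.3 does not. The second is quantitative: how many auxiliary vertices does Proposition 4.2 need for a given accuracy?

## References

[1] S. Agarwal, K. Branson, and S. Belongie, *Higher order learning with graphs*, ICML, 2006.

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] A. Braides, *Γ-convergence for Beginners*, Oxford University Press, 2002.

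[4] A. Braides and A. Chambolle, *Ising systems, measures on the sphere, and zonoids*, Tunis. J. Math., 6 (2024).

[5] A. Braides and G. Dal Maso, *Validity and failure of the integral representation of Γ-limits of convex non-local functionals*, J. Funct. Anal., 286 (2024).

[6] A. Braides and L. Kreutz, *Design of lattice surface energies*, Calc. Var. Partial Differential Equations, 57 (2018).

[7] J. Calder and D. Slepčev, *Properly-weighted graph Laplacian for semi-supervised learning*, Appl. Math. Optim., 82 (2020).

[8] M. Camar-Eddine and P. Seppecher, *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci., 12 (2002).

[9] M. Camar-Eddine and P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal., 170 (2003).

[10] D. A. Cohen, M. C. Cooper, P. Creed, P. G. Jeavons, and S. Živný, *An algebraic theory of complexity for discrete optimization*, SIAM J. Comput., 42 (2013).

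[11] A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright, and M. I. Jordan, *Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning*, COLT, 2016.

[12] N. García Trillos and D. Slepčev, *On the rate of convergence of empirical measures in ∞-transportation distance*, Canad. J. Math., 67 (2015).

[13] N. García Trillos and D. Slepčev, *Continuum limit of total variation on point clouds*, Arch. Ration. Mech. Anal., 220 (2016).

[14] M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram, *The total variation on hypergraphs: learning on hypergraphs revisited*, NeurIPS, 2013.

[15] R. Hernandez, *Espaces $L^p$, factorisation et produits tensoriels dans les espaces de Banach*, C. R. Acad. Sci. Paris, 296 (1983).

[16] N. Kajino and R. Shimizu, *Contraction properties and differentiability of $p$-energy forms with applications to nonlinear potential theory on self-similar sets*, arXiv:2404.13668.

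[17] S. Kwapień, *On operators factorizable through $L_p$ space*, Mém. Soc. Math. France, 31–32 (1972).

[18] P. Li and O. Milenkovic, *Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering*, ICML, 2018.

[19] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983.

[20] B. Nadler, N. Srebro, and X. Zhou, *Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data*, NeurIPS, 2009.

[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[22] K. Shi, *Continuum limit of hypergraph $p$-Laplacian equations on point clouds*, arXiv:2601.16063.

[23] K. Shi and M. Burger, *Hypergraph $p$-Laplacian regularization on point clouds for data interpolation*, arXiv:2405.01109.

[24] D. Slepčev and M. Thorpe, *Analysis of $p$-Laplacian regularization in semisupervised learning*, SIAM J. Math. Anal., 51 (2019).

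[25] N. Veldt, A. R. Benson, and J. Kleinberg, *Hypergraph cuts with general splitting functions*, SIAM Rev., 64 (2022).

[26] A. Weihs, A. L. Bertozzi, and M. Thorpe, *Analysis of semi-supervised learning on hypergraphs*, arXiv:2510.25354.

[27] A. Weihs, A. L. Bertozzi, and M. Thorpe, *Higher-order regularization learning on hypergraphs*, arXiv:2510.26533.

[28] A. Weihs and M. Thorpe, *Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels*, arXiv:2303.07818.

[29] S. Živný, D. A. Cohen, and P. G. Jeavons, *The expressive power of binary submodular functions*, Discrete Appl. Math., 157 (2009).
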